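# Input-to-State Stable Coupled Oscillator Networks Simulate Monostable Control-Affine Systems for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Oscillator Networks (CONs) are latent models with constant positive definite mass and damping and a strongly convex potential. This structure makes them input-to-state stable, and we study what it costs in expressiveness over an unbounded horizon. We consider $C^1$ control-affine plants with bounded inputs on a compact trapping region. A network *simulates* a plant if every decoded rollout stays close, forever, to a plant trajectory with the same input and a small disturbance. We prove three results. (i) Suppose that each admissible constant input gives the plant an exponentially stable equilibrium that attracts the whole region. Then CONs with a linear input map and a linear decoder simulate it to any accuracy. Neither fading memory nor incremental stability is needed. (ii) This condition holds exactly when the plant and all its $C^1$-small perturbations can be simulated. (iii) Under boundedness and growth assumptions, a fully actuated, fully damped mechanical system can be simulated at all input amplitudes if and only if its potential is convex. The networks draw power from the motion of their own input. We give no bound on their size.

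## 1 Introduction

A world model is often rolled out far beyond its training horizon, under inputs chosen by a controller. Stölzle and Della Santina [1] introduced CONs to keep such rollouts stable: every CON is Lagrangian and has the Input-to-State Stability (ISS) property. They recommend CONs for dissipative mechanical systems with one attracting equilibrium, and they expect difficulties with multiple equilibria and periodic motion. These expectations rest on experiments. Later closed-loop guarantees likewise reach the physical system only if it matches the model [2]. So which systems can a CON reproduce over an unbounded horizon?

Existing approximation theorems fall into three groups.

1. *Finite horizon.* Recurrent networks [3] and neural oscillators [4, 5] are universal on bounded time intervals, with a network that depends on the interval.
2. *Infinite horizon with forgetting.* Stable models approximate filters with fading memory [6, 7] and incrementally stable systems [8]. Recently, contracting continuous-time recurrent networks were shown to approximate all fading-memory filters on compact input classes [9].
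3. *Persistent memory without a stability constraint.* Unrestricted feedback [10] and unconstrained neural ODEs [11] can represent multistability. Externally powered mass-spring systems with purpose-built potentials can implement digital logic [12, 13].

None of these covers the systems for which CONs were proposed. A hardening spring has one equilibrium under each constant load, yet a periodic load can give it two stable responses. Such a system does not have fading memory. A CON must forget its initial state whenever the input is at rest, so to model this system it must also be able to remember indefinitely while the input moves.

We show that it can, and that forgetting at rest is the only robust restriction. Reciprocity, convexity, constant inertia and the tanh nonlinearity cost nothing further. To our knowledge, this is the first infinite-horizon universality theorem beyond fading memory for an architecture that is globally asymptotically stable under every constant input.

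The proof uses two known mechanisms. Ordering the masses makes reciprocal couplings almost one-way [4], and modulating a stiffness produces gain and non-reciprocity [14, 15]. Modulation normally needs an external pump. Our main step is to synthesize the pumps from an arbitrary measurable input, in such a way that they stop only after the plant has forgotten its past.

## 2 All-time simulation with Coupled Oscillator Networks (CONs)

**Plants.** Let $U\subset\mathbb R^m$ be compact and convex. A *plant* is a system

$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad f_i\in C^1(\mathbb R^d;\mathbb R^d).\tag{1}$$

It comes with a *trapping region* $X$: a compact domain with smooth boundary, along which $f(\cdot,u)$ points strictly inward for all $u\in U$. Every ISS system has arbitrarily large trapping regions, namely sublevel sets of a smooth ISS-Lyapunov function [16].

An *$\varepsilon$-solution* is a locally absolutely continuous path with $|\dot x-f(x,u)|\le\varepsilon$ almost everywhere. There is $\varepsilon_X>0$ such that $\varepsilon_X$-solutions cannot leave $X$. We write $X^1$ for the closed unit neighborhood of $X$, and $L$ for a common Lipschitz constant of the maps $f(\cdot,u)$ on $X^1$.

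The admissible inputs form a nonempty set $\mathcal U$ of measurable maps $[0,\infty)\to U$, closed under forward shifts and weak* limits. The main example is the set of all such maps. Let $U_0$ be the compact, possibly empty, set of values of the constant inputs in $\mathcal U$.

The plant is **monostable** if, for every $c\in U_0$, the field $f(\cdot,c)$ has an equilibrium $x^*(c)\in X$ that has a Hurwitz Jacobian and attracts every point of $X$. This is a nondegenerate input-to-state characteristic in the sense of Angeli and Sontag [17]. It is a condition on constant inputs only.

**Networks.** A CON, in the $\mathcal W$-coordinates of [1], is

$$M\ddot z+D\dot z+Kz+\tanh(z+b)=g(u),\qquad z\in\mathbb R^n,\tag{2}$$

with symmetric $M,D,K\succ0$ and continuous $g$. A *CON model* adds a continuous encoder $\Phi:X\to\mathbb R^{2n}$ and a continuous decoder $\Psi:\mathbb R^{2n}\to\mathbb R^d$. Its *rollout* from $x_0$ is $\hat x=\Psi(z,\dot z)$, where $(z,\dot z)(0)=\Phi(x_0)$.

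**Simulation.** A model *$\varepsilon$-simulates* the plant if, for every $x_0\in X$ and $u\in\mathcal U$, there is an $\varepsilon$-solution $x:[0,\infty)\to X$ for the input $u$ with

$$x(0)=x_0,\qquad \sup_{t\ge0}|\hat x(t)-x(t)|\le\varepsilon .$$

The plant is **simulable** if for every $\varepsilon>0$ some CON model $\varepsilon$-simulates it.

This is the usual pseudo-orbit notion of accuracy, which remains meaningful under sensitive dependence. If the plant is incrementally ISS with respect to additive disturbances, it implies uniform approximation of the undisturbed trajectory.

**Theorem 1.** *Every monostable plant is simulable. The input map can be taken linear, the decoder linear in $z$, and the encoder smooth.*

**Theorem 2.** *Fix $X$ and $\mathcal U$. A plant is monostable if and only if all plants (1) in some $C^1(X)$-neighborhood of it are simulable.*

For mechanical systems we can dispense with the neighborhood. Consider

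$$\tfrac{d}{dt}\big(\mathcal M(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^\top\mathcal M(q)\dot q\big)+\mathcal D(q)\dot q+\nabla V(q)=u,\qquad q\in\mathbb R^m .\tag{3}$$

**Theorem 3.** *Let $\mathcal M,\mathcal D,V$ be smooth. Suppose that $\mathcal M$ and $\mathcal D$ are symmetric, bounded and uniformly positive definite, that $\mathcal M$ has bounded first derivatives, and that $q^\top\nabla V(q)/|q|\to\infty$ as $|q|\to\infty$. Admit all measurable inputs with values in a closed ball $U$. Then (3) has arbitrarily large trapping regions. It is simulable for every ball $U$ and every trapping region if and only if $V$ is convex.*

The proofs are in Section 3, Section 4 and Appendix C, respectively.

## 3 Powering a convex network from its own input

Throughout this section the plant is monostable. We rescale the input so that $\operatorname{diam}U\le\frac12$, and we fix $c_0\in U$. A *ridge sum* is a finite sum $\sum_i\alpha_i\operatorname{lcosh}(w_i^\top y+b_i)$ with $\alpha_i>0$, where $\operatorname{lcosh}=\log\cosh$. We use the classical fact that the maps $A\tanh(Wx+b)$ are dense in the continuous maps on any compact set [18].

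**Detecting rest.** For integers $1\le\nu<J$, consider the bank of linear oscillators

$$\ddot\xi_0+2\dot\xi_0+\xi_0=0,\qquad \ddot\xi_j+(j+\nu)\dot\xi_j+j\nu\,\xi_j=j\nu\,u\quad(1\le j\le J).\tag{4}$$

We initialize it so that $\xi_0=e^{-t}/2$, and $\xi_j(0)=c_0$, $\dot\xi_j(0)=0$ for $j\ge1$. Equivalently,

$$\dot\xi_j=j(\tilde u-\xi_j),\qquad \dot{\tilde u}=\nu(u-\tilde u),\qquad \tilde u(0)=c_0 .$$

Thus $\xi(t)$ stays in $\Xi=[0,\frac12]\times U^J$ and is Lipschitz in $t$, uniformly in $u$. The coordinate $\bar u:=\xi_\nu$ is a smoothed copy of the input.

Define *phases* $\ell$ and *speeds* $v$, both linear in $\xi$, by

$$\ell=\Big(-\xi_0,\ \big(\tfrac{\xi_j}{j}-\tfrac{\xi_{j+1}}{j+1}\big)_{1\le j<J}\Big),\qquad v=\big(\xi_0,\ (\xi_{j+1}-\xi_j)_{1\le j<J}\big).$$

Their scalar components satisfy $\dot\ell_k=v_k$ and $|v_k|\le\frac12$. Each phase will drive a pump. The first lemma says that all pumps can be slow at once only after a long rest.

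**Lemma 1.** *Given $\nu$ and $T,\eta>0$, there are $J>\nu$ and $\delta>0$ with the following property. If $u\in\mathcal U$ and $|v(t)|\le\delta$, then $t\ge T$, and some $c\in U_0$ satisfies $|\bar u-c|\le\eta$ on $[t-T,t]$.*

*Proof.* Suppose the claim fails for every $J$ with $\delta=1/J$, at an input $u_J$ and a time $t_J$. Since $\xi_0(t_J)\le1/J$, we have $t_J\to\infty$. Extend the inputs by $c_0$ to negative times. Along a subsequence, $u_J(t_J-\cdot)$ converges weak* to some $h\in L^\infty(0,\infty)$.

Put $\bar h(s)=\int_0^\infty\nu e^{-\nu r}h(s+r)\,dr$. For each $j\ge1$,

$$\xi_j(t_J)\to\int_0^\infty je^{-js}\bar h(s)\,ds .$$

Because $|v(t_J)|\to0$, these limits have a common value $c$. Hence all moments of $\bar h(-\log\tau)-c$ on $(0,1)$ vanish. It follows that $\bar h\equiv c$ and $h=\bar h-\bar h'/\nu\equiv c$.

Therefore $\bar u(t_J-s)\to c$ for each $s\geq0$. The convergence is uniform on $[0,T]$, since $|\dot{\bar u}|\le\nu/2$.

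For fixed $S>0$, any weak* limit point of the shifts $u_J(t_J-S+\cdot)$ belongs to $\mathcal U$ and equals $c$ on $[0,S]$. Letting $S\to\infty$ gives $c\in U_0$, a contradiction. ∎

**Gating the plant.** Extend $x^*$ continuously from $U_0$ to $U$; its continuity is checked in Lemma 7. If $U_0$ is empty, take $x^*=0$. Let $\chi(\xi)\in[0,1]$ be smooth, with $\chi=0$ for $|v|\le\delta/2$ and $\chi=1$ for $|v|\ge\delta$. Define

$$F(x,\xi)=\chi\,f(x,\bar u)+(1-\chi)\big(x^*(\bar u)-x\big).\tag{5}$$

When the pumps stop, (5) is a linear relaxation, which needs no power. An *$\eta$-path* is a locally absolutely continuous $x:[0,\infty)\to\mathbb R^d$ such that $x(0)\in X$ and $|\dot x-F(x,\xi)|\le\eta$ at almost every time with $x(t)\in X^1$.

**Lemma 2.** *For every $\varepsilon>0$ there are $\nu,J,\delta,\eta$ such that, for every $u\in\mathcal U$, each $\eta$-path stays forever within $\varepsilon$ of an $\varepsilon$-solution in $X$ with the same initial state.*

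*Proof.* See Appendix A. The gate acts only when the state is close to $x^*(\bar u)$, where the two fields in (5) are small and share a Lyapunov function. ∎

**Rotors.** The field (5) is in general neither a gradient nor monotone. We obtain the missing forces from damped masses pulled around by rotating springs. Their centrifugal force gives negative stiffness, and their drag gives a non-reciprocal force. A rotor driven at speed $v$ has the response $H(v)=(1-v^2+\mathrm iv/2)^{-1}$. For $0<|v|\le\frac12$,

$$\operatorname{Re}H(v)-1=v^2(\tfrac34-v^2)|H(v)|^2>0,\qquad \operatorname{Im}H(v)=-\tfrac v2|H(v)|^2\ne0.\tag{6}$$

**Lemma 3.** *Let $G(\xi)$ be a smooth real square matrix that vanishes where $|v|\le\delta/2$. On $\Xi$ there are smooth Hermitian matrices $C_k(\xi)$ and a smooth real symmetric $S(\xi)\succeq0$ such that, with real parts taken entrywise,*

$$\sum_k\operatorname{Re}\big[(H(v_k)-1)C_k^2\big]-S=G .$$

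*Proof.* Write $G=G_{\rm s}+G_{\rm a}$ with $G_{\rm s}$ symmetric and $G_{\rm a}$ antisymmetric. Choose smooth functions $\psi_k$ supported in $\{v_k\ne0\}$, with $\sum_k\psi_k^2=1$ on $\Xi\cap\{|v|\ge\delta/2\}$. Set

$$C_k=\psi_k\Big(\sigma I-\frac{\mathrm i\,G_{\rm a}}{\operatorname{Im}H(v_k)}\Big)^{1/2},\qquad S=\sum_k\psi_k^2\big(\sigma(\operatorname{Re}H(v_k)-1)I-G_{\rm s}\big).$$

By (6) and compactness, both matrices in parentheses are positive definite on $\Xi\cap\operatorname{supp}\psi_k$ for large $\sigma$. Finally,

$$\operatorname{Re}[(H(v_k)-1)C_k^2]=\psi_k^2\big(\sigma(\operatorname{Re}H(v_k)-1)I+G_{\rm a}\big),$$

and summing over $k$ gives the identity. ∎

A *driven network* is a system

$$\bar M\ddot Y+\bar D\dot Y+\bar K(\xi(t))Y+\nabla\mathcal R(Y)=r(\xi(t))+e(t).\tag{7}$$

Here $\bar M,\bar D\succ0$ are constant, $\bar K\succ0$ and $r$ are continuous on $\Xi$, $\mathcal R$ is a ridge sum, and $e$ is a disturbance.

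**Lemma 4.** *For every $\eta>0$ there are a driven network, a smooth initialization $x_0\mapsto(Y,\dot Y)(0)$, and constants $R,\eta_1>0$ with the following property. For all $x_0\in X$, $u\in\mathcal U$ and $\|e\|_\infty\le\eta_1$, we have $|Y|\le R$, and the first $d$ coordinates of $Y$ stay within $\eta$ of an $\eta$-path starting at $x_0$.*

*Proof.* **Step 1: A first-order system.** Choose $W$, $b$ and a matrix $A(\bar u)$, affine in $\bar u$, such that

$$|A(\bar u)\tanh(Wx+b)-f(x,\bar u)-x|\le\eta/2\quad\text{on }X^1\times U .$$

For $0<\alpha\le1$, consider

$$\begin{aligned}\dot x&=-x+(1-\chi)x^*(\bar u)-\alpha^{-1}\chi Ah-\alpha W^\top\tanh(Wx+b+h)+e_x,\\ \alpha\dot h&=-h-\alpha\tanh(Wx+b+h)+e_h,\end{aligned}\tag{8}$$

with $x(0)=x_0$, $h(0)=-\alpha\tanh(Wx_0+b)$ and $|(e_x,e_h)|\le\alpha^2$.

The second equation gives $|h_i|\le2\alpha$. The first then bounds $x$ and $\dot x$ for all time, independently of $\alpha$. Consequently $\zeta=h/\alpha+\tanh(Wx+b)$ satisfies $\zeta(0)=0$ and $\alpha\dot\zeta=-\zeta+O(\alpha)$. So $\zeta=O(\alpha)$, and

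$$\dot x=-x+(1-\chi)x^*(\bar u)+\chi A\tanh(Wx+b)+O(\alpha).$$

Fix $\alpha$ so small that every such $x$ is an $\eta$-path. Let $R_0$ bound $y=(x,h)$ over all these solutions.

System (8) has the form $\Lambda\dot y=\mathcal G(y,\xi)+e$, where $\Lambda=\operatorname{diag}(I,\alpha I)$ and

$$\mathcal G=(G-I)y-\nabla\mathcal R(y)+r,\qquad G=\begin{pmatrix}0&-\chi A/\alpha\\0&0\end{pmatrix},$$

with $\mathcal R=\alpha\sum_i\operatorname{lcosh}((Wx+b+h)_i)$ and $r=((1-\chi)x^*(\bar u),0)$.

**Step 2: The network.** Apply Lemma 3 to $G$. For each $k$, introduce a complex vector $p_k$ of the same length as $y$, regarded as two real vectors. For large $N$, let $\bar K$ be the Hessian in $Y=(y,(p_k))$ of the positive definite form

$$\tfrac12y^\top(I+S)y+\tfrac12\sum_k\big|p_k-e^{\mathrm iN\ell_k}C_ky\big|^2 .$$

We choose masses and dampings so that (7) reads

$$\begin{aligned}\Lambda(N^{-1}\ddot y+\dot y)&=-(I+S)y+\sum_k\operatorname{Re}\big[C_k(e^{-\mathrm iN\ell_k}p_k-C_ky)\big]-\nabla\mathcal R(y)+r+e_y,\\ N^{-2}\ddot p_k+\tfrac12N^{-1}\dot p_k+p_k&=e^{\mathrm iN\ell_k}C_ky+e_k .\end{aligned}\tag{9}$$

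Define the rotor error

$$Z_k=(p_k,\ \dot p_k/N)-e^{\mathrm iN\ell_k}P_k,\qquad P_k=H(v_k)\,(C_ky,\ \mathrm iv_kC_ky).$$

Initialize $y$ as in Step 1, with $\dot y(0)=0$ and $Z_k(0)=0$.

**Step 3: Uniform estimates.** From $\dot\ell_k=v_k$ and the definition of $H$,

$$\dot Z_k=N\begin{pmatrix}0&I\\-I&-\frac12I\end{pmatrix}Z_k+N(0,e_k)-e^{\mathrm iN\ell_k}\dot P_k .\tag{10}$$

Put $R_1=1+\alpha^{-1}(1+\max|\mathcal G|)$, with the maximum over $|y|\le R_0+1$ and $\xi\in\Xi$. Consider the maximal initial interval on which $|y|\le R_0+1$ and $|\dot y|\le R_1$.

On this interval $\dot P_k$ is bounded independently of $N$. The matrix in (10) is Hurwitz, so $Z_k=O(N^{-1}+\eta_1)$, with a constant independent of $N$ and of time. Lemma 3 turns the first line of (9) into

$$\Lambda(N^{-1}\ddot y+\dot y)=\mathcal G(y,\xi)+O(N^{-1}+\eta_1).$$

Take $N$ large and $\eta_1$ small. Variation of constants gives $|\dot y|\le R_1-1$. Moreover, $\tilde y=y+\dot y/N$ has the initial value of Step 1 and solves (8) with a disturbance of size $O(N^{-1}+\eta_1)\le\alpha^2$. Hence $|y|\le R_0+R_1/N<R_0+1$.

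Both defining bounds hold with a margin, so the interval is $[0,\infty)$. The $p_k$ are bounded as well. The $x$-component of $\tilde y$ is an $\eta$-path, and $|y-\tilde y|\le R_1/N\le\eta$. ∎

**Removing the modulation.** It remains to realize (4) and (7) together with constant reciprocal couplings.

**Lemma 5.** *Suppose that all solutions of a driven network from a given set of initial states, with $u\in\mathcal U$ and $\|e\|_\infty\le\eta_1$, satisfy $|Y|\le R$. Then there are a CON with linear $g$, an initialization affine in $(Y,\dot Y)(0)$, and a linear map $z\mapsto Y$ such that the resulting $Y$ is always one of these solutions, with the prescribed initial state.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\varepsilon/2$, and decrease $\eta$ to at most $\varepsilon/2$. Then apply Lemmas 4 and 5, and decode the first $d$ coordinates of $Y$. ∎

## 4 Obstructions at constant inputs

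Under a constant input $c$, the potential of (2) is

$$\tfrac12z^\top Kz+\sum_i\operatorname{lcosh}(z_i+b_i)-g(c)^\top z .$$

It is strongly convex, so its minimizer is unique and continuous in $c$. By LaSalle's principle, the corresponding equilibrium is globally asymptotically stable (compare [1]). Thus every CON model satisfies

$$\hat x(t)\to\hat x^*(c)\ \text{ uniformly in }x_0\in X,\qquad \hat x^*\text{ continuous}.\tag{11}$$

We call an equilibrium with Hurwitz Jacobian a *sink*.

**Lemma 6.** *Let $c\in U_0$, and let $f_c=f(\cdot,c)$ be smooth. Suppose that $f_c$ has in $X$ (a) two sinks, (b) a hyperbolic equilibrium that is not a sink, or (c) a hyperbolic periodic orbit. Then the plant is not simulable.*

*Proof.* Suppose a model $\varepsilon$-simulates the plant. We adapt Ważewski's retract argument [19].

**Step 1: A continuous family of approximate solutions.** Modify $f_c$ outside $X^1$ so that it has a global Lipschitz constant $\lambda-1$. Solve

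$$\dot{\tilde x}=f_c(\tilde x)+\lambda(\hat x-\tilde x),\qquad\tilde x(0)=x_0 .$$

If $x$ is the $\varepsilon$-solution accompanying $\hat x$, then $\frac d{dt}|\tilde x-x|\le-|\tilde x-x|+(\lambda+1)\varepsilon$. Hence $|\tilde x-\hat x|\le(\lambda+2)\varepsilon$. So $\tilde x$ is an $O(\varepsilon)$-solution, and it is continuous in $(t,x_0)$. By (11), after a time independent of $x_0$ it stays within $O(\varepsilon)$ of $\hat x^*(c)$.

**Step 2: One solution is trapped.** Near a hyperbolic equilibrium, choose stable and unstable coordinates $y=(y_{\rm s},y_{\rm u})$. Near a periodic orbit, use Floquet coordinates on the universal cover of a tube, with an additional phase $\theta\in\mathbb R$ [20]. Then

$$\dot y=Ay+O(|y|^2+\varepsilon),\qquad\dot\theta=1+O(|y|+\varepsilon),$$

with $A$ hyperbolic.

Use adapted norms, fix a small $\rho$, and let $\varepsilon\ll\rho$. In the block $|y_{\rm s}|,|y_{\rm u}|\le\rho$, the norm $|y_{\rm s}|$ decreases when it is at least $\rho/2$. The norm $|y_{\rm u}|$ increases, at a rate bounded below, when it is at least $\rho/2$. So solutions leave only through the face $|y_{\rm u}|=\rho$, and they cross it transversally.

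The exit time is therefore a continuous map from the disc $\{y_{\rm s}=0,\ |y_{\rm u}|\le\rho\}$, taken at $\theta=0$, to $[0,\infty]$. If it were always finite, the exit value of $y_{\rm u}$ would retract the disc onto its boundary. Hence some solution never exits, and it keeps $|y_{\rm u}|<\rho/2$. If there is no unstable direction, this is immediate.

**Step 3: Contradiction for small $\varepsilon$.** In case (a), $\hat x^*(c)$ is within $O(\varepsilon)$ of two disjoint blocks.

In case (b), the trapped solution places $\hat x^*(c)$ within $O(\varepsilon)$ of the part $|y_{\rm u}|\le\rho/2$ of the block. The exit time takes the values $0$ and $\infty$ on a connected disc, so it also takes arbitrarily large finite values. Hence $\hat x^*(c)$ is also within $O(\varepsilon)$ of the face $|y_{\rm u}|=\rho$.

In case (c), the trapped solution has $\theta\to\infty$. So $\hat x^*(c)$ is within $O(\varepsilon)$ of two disjoint cross-sections of the tube. ∎

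*Proof of Theorem 2.* Monostability is $C^1$-open by Lemma 7, so Theorem 1 gives one direction.

Conversely, suppose all nearby plants are simulable, and fix $c\in U_0$. Perturbing $f_0$ realizes every small perturbation of $f_c$. Smooth fields are dense and hyperbolic orbits persist. By Lemma 6, no $C^1$ field near $f_c$ has (a), (b) or (c).

Consider an equilibrium or periodic orbit of a nearby field. Add the term $\beta\varphi(x)(x-\pi(x))$, where $\pi$ is the nearest-point projection onto the orbit and $\varphi$ is a cutoff equal to one near it. This preserves the orbit and shifts its transverse exponents by $\beta$. For small $\beta>0$, it turns a non-sink equilibrium into type (b) and a periodic orbit into type (c). Thus nearby fields have no periodic orbits in $X$, and all their equilibria in $X$ are sinks.

Pugh's closing lemma [21] states that a recurrent non-equilibrium point of a $C^1$ field on a compact manifold is periodic for some arbitrarily $C^1$-close field. We apply it after extending $f_c$ from $X$ to the sphere $S^d$. It follows that all recurrent points of $f_c$ in $X$ are equilibria.

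Every $\omega$-limit set in $X$ contains a minimal set, hence a recurrent point, hence a sink. So every trajectory converges to a sink, which is unique because (a) is excluded. ∎

## 5 Consequences for latent-space prediction and control

**Stable networks with permanent memory.** Consider, for all measurable inputs with $|u|\le1$,

$$\dot x_1=u-x_1,\qquad\dot x_2=x_1-x_2,\qquad\dot x_3=-x_3+16(x_1-x_2)^2\tanh x_3 .$$

For small $\beta>0$, large sublevel sets of $x_1^4+x_2^4+\beta x_3^2$ are trapping regions. The plant is monostable with $x^*(c)=(c,c,0)$, so Theorem 1 applies.

Take $u=\sin t$ and $x_1(0)=x_2(0)=-\frac12$. Then $x_1-x_2=\frac12\sin t$ and

$$\dot x_3=(1-2\cos2t)x_3+O(|x_3|^3).$$

For small $\rho>0$, the function $\rho e^{-\sin2t}$ is a subsolution with a uniform margin. So, for small $\varepsilon$, the $\varepsilon$-solutions starting at $x_3(0)=\pm\rho$ satisfy $\pm x_3\ge\rho/e$ forever.

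No model whose output forgets its initial state can simulate this plant to arbitrary accuracy. This excludes stable linear latent dynamics with continuous decoders, as well as contracting networks. It also excludes the first-order variant $M\dot z=g(u)-Kz-\tanh(z+b)$ of [1], which contracts in the $M$-norm. Inertia is therefore essential to Theorem 1.

**Multiple equilibria and limit cycles.** To model these, [1] suggests relaxing the stability constraints. A clock achieves it with the constraints intact.

**Corollary 1.** *For every $\varepsilon>0$, every plant (1) with a trapping region is $\varepsilon$-simulated, for all measurable $U$-valued inputs, by a CON that receives $\sin t$ on one extra input channel.*

*Proof.* Let the plant ignore the extra channel. The inputs $(u,\sin(\cdot+\varphi))$, $\varphi\in\mathbb R$, form an admissible class with $U_0=\emptyset$. Theorem 1 applies. ∎

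**Transferring control guarantees.** Simulation says that every rollout is close to a slightly disturbed plant trajectory. For control we also need the reverse inclusion.

**Corollary 2.** *Let the plant be monostable for the class of all measurable $U$-valued inputs, and put $\Gamma=(L+1)(L+3)$. For every small $\varepsilon$ there is a CON model with forcing $Bu+B'w$ such that:*

1. *with $w=0$, it $\varepsilon$-simulates the plant;*
2. *every exact plant trajectory in $X$ stays forever within $\Gamma\varepsilon$ of a rollout with the same $x_0$ and $u$ and with some $\|w\|_\infty\le\Gamma\varepsilon$.*

*Proof.* By Lemma 7, the plant $\dot x=f(x,u)+w$, $|w|\le\rho$, is monostable for small $\rho$. Take a model from Theorem 1 that $\varepsilon$-simulates it, with $\Gamma\varepsilon<\rho$.

Given an exact trajectory $x^\circ$, let $w$ be the projection of $(L+1)(x^\circ-\hat x)$ onto the ball of radius $\rho$. This closed loop is well posed and generates an admissible input. Let $x$ be the accompanying $\varepsilon$-solution. While the projection is inactive,

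$$\tfrac d{dt}|x-x^\circ|\le-|x-x^\circ|+(L+2)\varepsilon .$$

Hence $|\hat x-x^\circ|\le(L+3)\varepsilon$ and $|w|\le\Gamma\varepsilon<\rho$, so the projection never becomes active. ∎

Suppose now that a causal $U$-valued controller meets a specification on this model, under all disturbances $w$ and measurement errors of size $\Gamma\varepsilon$. By Corollary 2, every closed-loop trajectory of the true plant is within $\Gamma\varepsilon$ of a path that meets the specification, for all time.

## 6 Conclusion and Limitations

**Conclusion.** Among control-affine plants on a trapping region, those that CONs can simulate robustly and for all time are exactly the monostable ones. Whether the architecture is expressive enough is thus decided by constant inputs, even when the response to moving inputs has permanent memory. For the mechanical systems of Theorem 3, convexity of the potential is the exact criterion.

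**Limitations.** The construction uses widely separated parameter scales. We do not bound the number of oscillators or show that training finds these networks. The encoder acts on the full initial state and is used only once. The latent energy is not the physical energy, so our results do not by themselves justify the potential-shaping law of [1]. Finally, Theorem 2 identifies the $C^1$-interior of the simulable class. Its boundary is resolved only within the setting of Theorem 3.

## A Appendix on gating the plant

**Lemma 7.** *For a monostable plant, $x^*$ is continuous on $U_0$. There are constants $a\in(0,2]$ and $T_1>0$, and positive definite quadratic forms $Q_c$ in $x-x^*(c)$, continuous in $c\in U_0$, such that:*

1. *the ellipsoid $\mathcal E_c=\{Q_c\le1\}$ lies in the interior of $X$;*
2. *$\nabla Q_c\cdot f(\cdot,c)\le-aQ_c$ on $\mathcal E_c$;*
3. *every solution from $X$ with input $c$ satisfies $Q_c\le\frac12$ at time $T_1$.*

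*Moreover, monostability is $C^1$-open.*

*Proof.* The point $x^*(c)$ is the only zero of $f(\cdot,c)$ in $X$, and it is interior. So $x^*$ has a closed graph and is continuous.

Let $A_c$ be the Jacobian at $x^*(c)$, and solve $A_c^\top P_c+P_cA_c=-I$. Let $Q_c$ be a fixed large multiple of the form with matrix $P_c$. By compactness we obtain the first assertion, together with

$$\partial_xf^\top P_c+P_c\,\partial_xf\preceq-\tfrac12I\quad\text{on }\mathcal E_c .$$

Integrating along segments from $x^*(c)$ gives the second assertion. Each pair $(x_0,c)$ reaches $\{Q_c<\frac12\}$ in finite time, and nearby pairs are in the corresponding set at that time. These sets are forward invariant, so compactness gives $T_1$.

For a $C^1$-close plant, $X$ is still trapping, and $\mathcal E_c$ is still forward invariant and reached by time $T_1$. The matrix inequality holds with $-\frac14I$. The flow is therefore a contraction on $\mathcal E_c$, and its fixed point is a sink that attracts $X$. ∎

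*Proof of Lemma 2.* Assume $\varepsilon\le\min(1,\varepsilon_X)$. Fix $\nu$ large, as required in Step 3. Choose $\rho>0$ such that $(L+1)\rho\le\varepsilon/4$ and each $\mathcal E_c$ contains the ball of radius $2\rho$ around $x^*(c)$. Choose $T_2>0$ such that $Q_c\le2e^{-aT_2}$ implies $|x-x^*(c)|\le\rho/2$.

For small $\eta$, take $J,\delta$ from Lemma 1 with $T=T_1+T_2$. Call $t$ *quiet* if $|v(t)|\le\delta$. If $U_0$ is empty, there are no quiet times. Below, $o(1)$ tends to zero with $\eta$, uniformly in $J$, $\delta$, the input and time.

**Step 1: The state at quiet times.** Let $x$ be an $\eta$-path, and let $t_1=\sup\{t:x([0,t])\subset X\}$. For a quiet time $t\le t_1$, take $c$ from Lemma 1. We claim

$$|x(t)-x^*(c)|\le\rho/2,\qquad |x(t)-x^*(\bar u(t))|\le\rho.\tag{12}$$

For small $\eta$, the first bound implies the second. We argue by induction on $\lceil t/T_2\rceil$, noting that there are no quiet times before $T$. On $[t-T,t]$,

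$$\dot x=\chi f(x,c)+(1-\chi)(x^*(c)-x)+o(1).$$

Since $\nabla Q_c\cdot(x^*(c)-x)=-2Q_c$, we have $\dot Q_c\le-aQ_c+o(1)$ on $\mathcal E_c$, however $\chi$ varies. In particular, $x$ cannot leave $\mathcal E_c$ during this interval.

The path lies in $\mathcal E_c$ at time $t-T_2$. Indeed, if $[t-T,t-T_2]$ contains no quiet time, then $\chi=1$ there, and Lemma 7 and Grönwall's inequality apply. If it contains a quiet time $s$, the induction hypothesis gives $|x(s)-x^*(c)|\le\rho+o(1)$, so $x(s)\in\mathcal E_c$.

Hence $Q_c(x(t))\le e^{-aT_2}+o(1)$, which proves (12).

**Step 2: Invariance and defect.** If $t_1<\infty$, then $x(t_1)\in\partial X$, so $t_1$ is not quiet by (12). Thus $\chi=1$ near $t_1$, and there $x$ is an $\eta$-solution for the input $\bar u$. It cannot leave $X$ if $\eta\le\varepsilon_X$. So $t_1=\infty$.

At quiet times, (12) gives $|F-f(x,\bar u)|\le(L+1)\rho+o(1)$. At other times $F=f(x,\bar u)$. For small $\eta$, therefore, $|\dot x-f(x,\bar u)|\le\varepsilon/2$ almost everywhere.

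**Step 3: From $\bar u$ to $u$.** By (4), $u-\bar u=\dot w$, where

$$w=\nu^{-2}\dot{\bar u}+2\nu^{-1}(\bar u-c_0),\qquad w(0)=0,\qquad|w|\le\tfrac3{2\nu}.$$

Put $x'=x+\sum_iw_if_i(x)$. Then $x'(0)=x(0)$ and $|x'-x|=O(1/\nu)$. Differentiating gives

$$|\dot x'-f(x',u)|\le\varepsilon/2+O(1/\nu).$$

The constants depend only on the plant, so $\nu$ can indeed be fixed first. For large $\nu$, the path $x'$ is an $\varepsilon$-solution within $\varepsilon$ of $x$. It stays in $X$ because $\varepsilon\le\varepsilon_X$. ∎

## B Appendix on realizing a driven network by a CON

*Proof of Lemma 5.* We first construct a network

$$M\ddot z+D\dot z+Kz+\nabla\mathcal R'(z)=Bu+e',\tag{13}$$

with constant $M,D,K\succ0$ and a ridge sum $\mathcal R'$. It will have the required property for all $\|e'\|_\infty\le\eta_1/2$.

**Step 1: Variable stiffness from tanh.** Choose $\kappa>0$ with $\bar K-\kappa I\succ0$ on $\Xi$. Approximate this matrix using a partition of unity and finitely many of its values. Decompose those values spectrally, and raise the weights slightly so that they lie in $(0,1]$. This approximates $\bar K$ uniformly, as closely as we wish, by

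$$\kappa I+\sum_i\operatorname{sech}^2(s_i(\xi))\,a_ia_i^\top,$$

with constant vectors $a_i$ and continuous functions $s_i$. For a parameter $\theta=(s,r)$, define

$$\mathcal V(Y,\theta)=\tfrac\kappa2|Y|^2-r^\top Y+\mathcal R(Y)+\frac1{2\beta^2}\sum_i\sum_\pm\operatorname{lcosh}(s_i\pm\beta a_i^\top Y).$$

As $\beta\to0$, the $Y$-gradient of the last term tends to $\sum_i\operatorname{sech}^2(s_i)a_ia_i^\top Y$, uniformly for bounded $Y$.

Put $\vartheta(\xi)=(s(\xi),r(\xi))$. We can then fix $\beta,\eta_2>0$ such that

$$\big|\nabla_Y\mathcal V(Y,\theta)-\bar K(\xi)Y-\nabla\mathcal R(Y)+r(\xi)\big|\le\eta_1/2\tag{14}$$

whenever $\xi\in\Xi$, $|Y|\le R+1$ and $|\theta-\vartheta(\xi)|\le\eta_2$.

**Step 2: Computing $\vartheta$ with oscillators.** Choose $A'\tanh(W'\xi+b')$ within $\eta_2/2$ of $\vartheta$ on $\Xi$. For $0<\gamma\le1$, consider

$$\gamma^2\ddot\phi+2\gamma\dot\phi+\phi=-\gamma\tanh(W'\xi'+b'+\phi)+e_\phi,\tag{15}$$

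where $|\xi'-\xi|\le\gamma$ and $|e_\phi|\le\gamma^2$. Initialize with $\phi(0)=-\gamma\tanh(W'\xi(0)+b')$ and $\dot\phi(0)=0$.

Extend the right side of (15) to negative times by the value $\phi(0)$. Then $\phi$ is its convolution with the probability density $\gamma^{-2}te^{-t/\gamma}$, whose mean is $2\gamma$. Hence $|\phi_i|\le2\gamma$. Since $\xi$ is Lipschitz in time,

$$-\phi/\gamma=\tanh(W'\xi+b')+O(\gamma).$$

Fix $\gamma$ so that $\theta=-A'\phi/\gamma$ is within $\eta_2$ of $\vartheta(\xi)$.

**Step 3: Ordering the masses.** Take $z=(\xi',\phi,Y)$. Give $\xi'$ the mass, damping, stiffness and forcing of (4), all multiplied by $\lambda_1$, and the initial state of (4). Give $\phi$ the mass $\lambda_2\gamma^2I$ and the damping $2\lambda_2\gamma I$. Give $Y$ the mass $\bar M$ and the damping $\bar D$. Add the potential

$$\lambda_2\Big(\tfrac12|\phi|^2+\gamma\sum_i\operatorname{lcosh}\big((W'\xi'+b'+\phi)_i\big)\Big)+\mathcal V(Y,-A'\phi/\gamma).$$

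The total potential is a quadratic form plus a ridge sum. The only cross term of the form couples $\phi$ and $Y$, so the form is positive definite for large $\lambda_2$. The system is then of type (13).

While $|Y|\le R+1$, the reaction of $\mathcal V$ on $\phi$ is bounded independently of $\phi$, $\lambda_1$ and $\lambda_2$. Fix $\lambda_2$ so large that (15) holds with $|e_\phi|\le\gamma^2$.

The reaction on $\xi'$ is globally bounded by a constant times $\lambda_2$. Since (4) is exponentially stable, a large $\lambda_1$ ensures $|\xi'-\xi|\le\gamma$ for all time.

By Step 2 and (14), $Y$ solves (7) with $|e|\le\eta_1$ for as long as $|Y|\le R+1$. Extending $e$ by zero and using the hypothesis gives $|Y|\le R$ on that interval. The interval is therefore $[0,\infty)$.

**Step 4: One tanh per coordinate.** Write $\mathcal R'=\sum_i\alpha_i\operatorname{lcosh}(w_i^\top z+b_i)$. For each term, add an oscillator $\omega_i$ with mass $1$, damping $2$ and stiffness $1$, initially at rest at zero. Replace $\mathcal R'$ by

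$$\sum_i\alpha_i'\operatorname{lcosh}(w_i^\top z+\mu\omega_i+b_i)+\mu\sum_j\operatorname{lcosh}(z_j),$$

with positive rational $\alpha_i'$ and $\mu$, and apply no external disturbance. Then $|\omega_i|\le\mu\alpha_i'$. So $z$ solves (13) with

$$\|e'\|_\infty=O(\mu+|\alpha'-\alpha|),$$

which we make at most $\eta_1/2$.

The linear forms $z_j$ and $w_i^\top z+\mu\omega_i$ constitute a coordinate system $\zeta$. Transform the equations by congruence and clear denominators. We obtain

$$\tilde M\ddot\zeta+\tilde D\dot\zeta+\tilde K\zeta+\Delta\tanh(\zeta+\tilde b)=\tilde Bu,\tag{16}$$

where $\tilde M,\tilde D,\tilde K\succ0$ and $\Delta$ is diagonal with positive integer entries.

**Step 5: Unit weights.** Let $E$ be the matrix that repeats the $i$th coordinate $\Delta_{ii}$ times, so that $E^\top E=\Delta$. Put $\hat E=E\Delta^{-1}$, and let $\Pi$ be the orthogonal projection onto $\ker E^\top$. In (2), take

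$$M=\hat E\tilde M\hat E^\top+\Pi,\qquad D=\hat E\tilde D\hat E^\top+\Pi,\qquad K=\hat E\tilde K\hat E^\top+\Pi,$$

with $b=E\tilde b$ and $g(u)=\hat E\tilde Bu$. The three matrices are positive definite. Since $\tanh(E\,\cdot)=E\tanh(\cdot)$, multiplying (16) by $\hat E$ shows that $E\zeta$ solves (2) exactly. We recover $\zeta$, and hence $Y$, linearly through $\hat E^\top$. ∎

## C Appendix on mechanical systems

*Proof of Theorem 3.* **Step 1: Trapping regions.** The growth assumption makes $V$ superlinear. Put $\sigma(q)=q/\sqrt{1+|q|^2}$ and

$$\mathcal L=\tfrac12\dot q^\top\mathcal M\dot q+V+\beta\,\sigma^\top\mathcal M\dot q .$$

This function is proper. For small $\beta>0$, equation (3) and the bounds on $\mathcal M$, $\partial\mathcal M$ and $\mathcal D$ give

$$\dot{\mathcal L}\le-k_1|\dot q|^2-\beta\,\sigma^\top\nabla V+k_2\qquad(u\in U),$$

with $k_1,k_2>0$. The right side tends to $-\infty$ at infinity. So all large sublevel sets of $\mathcal L$ are trapping regions.

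**Step 2: Convexity suffices.** Replace $V$ by $V+\frac\mu2|q|^2$. For small $\mu>0$, the given region $X$ remains trapping. Each constant input now gives exactly one equilibrium, which attracts $X$ by LaSalle's principle. Its linearization has positive definite mass, damping and stiffness, so it is a sink.

Theorem 1 applies to this plant. On $X$ it differs from (3) by $O(\mu)$, so (3) is simulable.

**Step 3: Rest points almost minimize the loaded potential.** Assume simulability, and fix $q_0\in\mathbb R^m$. Let $U$ be the ball around $0$ of radius

$$\rho>1+\max_{|q-q_0|\le1}V-\min V .$$

Define $V_c(q)=V(q)-c^\top q-\min_{q'}(V(q')-c^\top q')$, which is jointly continuous in $(c,q)$. Choose a trapping region $X$ containing all $(q,0)$ for which $V_c(q)=0$ for some $c\in U$.

For an $\varepsilon$-simulating model, let $\hat q(c)$ be the position component of $\hat x^*(c)$. We claim that, for every $\delta\in(0,1]$ and all sufficiently small $\varepsilon$,

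$$V_c(\hat q(c))\le\delta\qquad\text{for all }c\in U.\tag{17}$$

Fix $c$. By Sard's theorem, $V_c$ has a regular value $a\in(\delta/4,\delta/2)$. Consider

$$\mathcal L_c=\tfrac12\dot q^\top\mathcal M\dot q+V_c+\beta\,\nabla V_c^\top\mathcal M\dot q .$$

For small $\beta>0$, the last term is at most $\delta/8$ in modulus on $X$. Also, under the input $c$,

$$\dot{\mathcal L}_c\le-k(|\dot q|^2+|\nabla V_c|^2)\quad\text{on }X$$

for some $k>0$. The compact set $X\cap\{\mathcal L_c=a\}$ contains no equilibrium, so $\dot{\mathcal L}_c$ is uniformly negative there.

For small $\varepsilon$ and constant inputs $c'$ near $c$, no $\varepsilon$-solution in $X$ can therefore cross this level upward. If it starts at rest at a zero of $V_{c'}$, then initially $\mathcal L_c<a$, and so $V_{c'}(q(t))\le3\delta/4$ for all time.

Finitely many such neighborhoods cover $U$. Rollouts stay within $\varepsilon$ of $\varepsilon$-solutions in $X$, so (11) gives (17).

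**Step 4: Convexity is necessary.** For $|c|=\rho$, compare $\hat q(c)$ with $q_0+c/\rho$ using (17):

$$c^\top(\hat q(c)-q_0)\ge\rho+V(\hat q(c))-V(q_0+c/\rho)-\delta>0 .$$

The map $\hat q-q_0$ is continuous by (11) and points outward on $\partial U$. By Brouwer's theorem it has a zero $c\in U$, and then $V_c(q_0)\le\delta$.

Let $\delta\to0$. Compactness of $U$ yields a $c$ with $V_c(q_0)=0$, that is,

$$V(q)\ge V(q_0)+c^\top(q-q_0)\qquad\text{for all }q .$$

Since $q_0$ was arbitrary, $V$ is convex. ∎
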